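# Exact limits of variable selection in GLARMA and other count time series with Gaussian autoregressive covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many of the $s$ relevant covariates of a count time series can be found among $p$ candidates, from one trajectory of length $n\asymp s\log(p/s)$, when $p/s\to\infty$ and $\log p=o(n)$. The covariates are independent Gaussian autoregressions, each with its own unknown coefficients. They act through a linear predictor. The joint law of the predictor and the counts is fixed, stationary and ergodic, and satisfies a logarithmic moment condition and a non-degeneracy condition. It is otherwise unknown. This covers every stationary Poisson GLARMA model of finite order with working residuals, invertible or not.

The answer is a variational formula involving entropy rates of the counts and the spectral densities of the covariates. An exhaustive procedure that does not know the model attains it, up to $o(s)$ errors and an arbitrarily small relative change in $n$. No procedure does better if each relevant covariate shares its spectral density with enough irrelevant ones.

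We also analyze an iterated two-stage procedure that runs in polynomial time. When $n/(s\log(p/s))$ is large, two iterations approach the optimal detection level, which is governed by a Fisher information spectrum. For GLARMA models we compute this spectrum under a summability condition, and show that its integral is infinite as soon as one moving average coefficient is positive.

## 1. Introduction

Discrete-valued time series are often recorded together with more covariates than observations. In RNA-Seq kinetics, for instance, the expression of a coding gene is to be explained by a few of many non-coding genes, each of which is itself a time series [6].

Following Cox [3], models for such data are divided into two classes. In parameter-driven models the serial dependence comes from a latent process. In observation-driven models it comes from the past observations. A standard member of the second class is the GLARMA model of [4, 5]. Given the covariates and the past,

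$$Y_t\sim\mathcal P(\mu_t),\qquad \mu_t=\exp(W_t),\tag{1}$$

where $\mathcal P(\mu)$ is the Poisson distribution with mean $\mu$ and

$$W_t=\beta_0+\eta_t+\sum_{j=1}^q\gamma_jE_{t-j},\qquad \eta_t=\sum_{j=1}^p\beta_jx_{t,j},\qquad E_t=\frac{Y_t}{\mu_t}-1.\tag{2}$$

Gomtsyan, Lévy-Leduc, Ouadah, Sansonnet and Blein [6] select variables in this model by alternating an estimation of the $\gamma_j$ with a Lasso step. In their simulations this outperforms a Lasso that ignores the dependence, and the estimates of the $\gamma_j$ are accurate from the second iteration. Their theoretical result concerns $q=1$ with no covariates. Their work raises three questions. What is the best that any method can do? Is a correct model of the dependence needed to achieve it? What does iterating achieve?

Sharp answers to the first question are known for independent observations.

- Reeves, Xu and Zadik [13] prove an all-or-nothing transition in the linear model with binary coefficients, $s\le p^{1/2-\epsilon}$ and a large signal-to-noise ratio.
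- Luneau, Macris and Barbier [11] treat known generalized linear models with $s/p\asymp p^{-a}$, $a<1/9$. Their formula for the mutual information is the memoryless ancestor of (7) below.
- Scarlett and Cevher [14] give bounds for general known memoryless models. The analogy with multiple-access channels appears in [8].

For an unknown link, Neykov, Lin and Liu [12] find the sample size up to constants. For time series, Tieplova, Lahiry and Barbier [15] study the linear model with autoregressive covariates when $p$ is proportional to $n$.

The main goal of this paper is to answer the three questions when both the counts and the covariates are serially dependent, with unknown dynamics. We assume independent Gaussian autoregressive covariates and $n\asymp s\log(p/s)$; the full assumptions are in Section 2.1. No mixing rate is imposed on the counts, and the recursion (2) need not be invertible. In contrast with the independent case, the variables that can be found need not be those with the largest coefficients, because their frequency content also matters.

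Our procedures borrow inverse regression from Li [10], the proportionality of Gaussian regression coefficients from Brillinger [2], and successive thresholding from Joseph and Barron [9]. That a decoder can do without knowledge of a channel with memory is a classical theme of information theory; see Ziv [17].

The paper is organized as follows. Section 2 gives the framework, the procedures and the main results. Section 3 applies them to GLARMA models. Section 4 contains the proofs.

## 2. Statistical inference

### 2.1. Framework

We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm d\omega$, and normalize spectral densities so that standard white noise has spectral density 1. For a bounded even function $a$, we denote by $a*\eta$ the process $\eta$ filtered with transfer function $a$.

Fix $d\ge1$. Let $\mathcal F$ be the set of spectral densities of causal AR($d$) processes whose parameters lie in a fixed compact subset of the stationarity region, with positive innovation variance.

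We observe $(x_{t,1},\dots,x_{t,p},Y_t)$ for $1\le t\le n$, where $Y_t\in\{0,1,\dots\}$. The dimension $p$, the coefficients $\beta_j$ and the laws of the covariates may depend on $n$. Put
$$S=\{j\ge1:\beta_j\ne0\},\qquad s=|S|,\qquad \Lambda=\log(p/s).$$

**(A1)** The processes $x_j=(x_{t,j})_{t\in\mathbb Z}$ are independent, centered, stationary and Gaussian, with unknown spectral densities $f_j\in\mathcal F$.

**(A2)** With $\eta_t=\sum_j\beta_jx_{t,j}$, the process $(\eta_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic, and its law does not depend on $n$. Given $\eta$, the process $Y$ is independent of the covariates. Moreover, $\mathbb E\log(1+Y_0)<\infty$.

For $T\subset S$, let $r_T=\sum_{j\in T}\beta_j^2f_j$. Then $\varphi=r_S$ is the spectral density of $\eta$. By (A2), it does not depend on $n$.

**(A3)** We have $\varphi\ne0$ and, for a known bounded function $h$, $\kappa:=\mathbb E[(\varphi^{-1}*\eta)_0\,h(Y_0)]\neq0$.

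**(A4)** As $n\to\infty$, $\Lambda\to\infty$, $\log p=o(n)$, and $n/(s\Lambda)$ stays bounded away from $0$ and $\infty$.

The lower bounds need one more assumption. It prevents a relevant covariate from being recognized by its autocorrelations alone.

**(A5)** There are disjoint sets $\mathcal S_j\ni j$, $j\in S$, of common size $N$ with $\log N\sim\Lambda$, such that $f_i=f_j$ for all $i\in\mathcal S_j$.

For example, (A5) holds if there are finitely many spectral densities, each shared by a positive proportion of the covariates.

We now define two measures of information. Let $r$ be continuous and even, with $0\le r\le\varphi$. Split $\eta=z+\xi$ into independent stationary Gaussian processes with spectral densities $\varphi-r$ and $r$, by setting

$$\xi=(r/\varphi)*\eta+\sqrt{r(1-r/\varphi)}*w,\tag{3}$$

where $w$ is a white noise independent of $(\eta,Y)$. One should think of $z$ as the part of the predictor that has been found and of $\xi$ as the missing part. With $H$ the Shannon entropy and $Y_{<0}=(Y_t)_{t<0}$, define

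$$\mathcal H(r)=H(Y_0\mid Y_{<0},z),\qquad I(r)=\mathcal H(r)-\mathcal H(0).\tag{4}$$

These are finite, because $\mathbb E\log(1+Y_0)<\infty$ implies $H(Y_0)<\infty$. If $r>0$, define also the score process

$$\sigma^r_t=\mathbb E\big[(r^{-1}*\xi)_t\mid z,Y\big].\tag{5}$$

It is orthogonal at all lags to $r^{-1}*\xi-\sigma^r$, so it has a spectral density $J_r\le1/r$. We call $J_r$ the *Fisher information spectrum*.

If $r$ exceeds $\varphi$ somewhere, we replace it by $\min(r,\varphi)$ in these definitions. We shall see that $J_r$ decreases with $r$, and we put $J_0=\lim_{\epsilon\downarrow0}J_\epsilon\in[0,\infty]$.

### 2.2. Selection procedures

Set
$$L=\log(p/n),\qquad K=\lceil L^{1/4}\rceil,\qquad \delta=\frac1{\log L}+\Big(\frac{\log p}{n}\Big)^{1/4},\qquad\lambda=2(1+2\delta)L,$$
and $\mathcal I=\{K+1,\dots,n-K\}$. Inner products are taken over $\mathcal I$, and $\Gamma(f)$ is the Toeplitz covariance matrix on $\mathcal I$ associated with $f$.

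Let $(\phi_k)_{k\ge1}$ list the sines and cosines of all rational linear forms in finitely many coordinates of $(z_i,y_i)_{i\in\mathbb Z}$. Allowing repetitions, we arrange that $\phi_k$ involves only indices $|i|\le k$.

- **Initialization.** Let $\hat f_j$ be the Yule–Walker AR($d$) estimator of $f_j$. Write $1/\hat f_j(\omega)=\sum_{|k|\le d}\hat a_{j,k}e^{-\mathrm ik\omega}$ and set
$$\hat\beta_j=\frac1n\sum_{t\in\mathcal I}h(Y_t)\sum_{|k|\le d}\hat a_{j,k}\,x_{t+k,j}.$$

- **Dependence stage.** Given a set $A$ of variables, form $\hat z_t=\sum_{j\in A}\hat\beta_jx_{t,j}$. Let $V(A)\subset\mathbb R^{\mathcal I}$ be spanned by the $K$ vectors $\big(\phi_k((\hat z_{t+i},Y_{t+i})_i)\big)_{t\in\mathcal I}$, $k\le K$.

- **Selection stage.** For $j\notin A$, compute
$$Q_j(A)=\max_{v\in V(A)}\big\{2\langle x_j,v\rangle-v'\Gamma(\hat f_j)v\big\}\ \ge0.\tag{6}$$

**The iterated procedure** starts from $\hat A_0=\emptyset$ and sets
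$$\hat A_{k+1}=\hat A_k\cup\{j\notin\hat A_k:Q_j(\hat A_k)>\lambda\},\qquad k<K.$$
It takes $O(npK^3\log n)$ operations.

**The exhaustive procedure** tests groups of variables with the same statistics. A *chain* is a sequence of sets $A_0\subset\dots\subset A_K$. For $T\subset A$, let
$$G(A,T)=\max\ \sum_{k=1}^K\ \sum_{j\in A_k\setminus A_{k-1}}Q_j(A_{k-1}),$$
where the maximum is over chains with $A_0=A\setminus T$ and $A_K=A$. Let $\nu(A)$ be the largest size of a set $T\subset A$ with $G(A,T)<\lambda|T|$, and $\nu(A)=0$ if there is none. The output $\hat S$ is a maximizer of $|A|-2\nu(A)$.

Neither procedure uses $s$, the $f_j$, or the law of $(\eta,Y)$.

### 2.3. Main results

For a fixed $c\in(0,1)$, let $B_+$ and $B_-$ be any maximizers over $B\subset S$ of

$$\Delta_\pm(B)=(1\pm c)\,|B|\,\Lambda-n\,I(r_B).\tag{7}$$

**Theorem 2.1.** *Assume (A1)–(A4).*

*(i) The exhaustive procedure satisfies $|\hat S\,\triangle\,S|\le|B_+|+o_P(s)$.*

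*(ii) Assume also (A5), and move each coefficient $\beta_j$, $j\in S$, to an independent uniform position in $\mathcal S_j$. Consider any procedure that selects $O(s)$ variables. It may know the law of $(\eta,Y)$, the spectral densities, the sets $\mathcal S_j$ and the values of the coefficients. Then the expected number of selected variables carrying a coefficient $\beta_j$ with $j\in B_-$ is $o(s)$.*

Part (ii) implies that every procedure makes at least $|B_-|-o_P(s)$ errors, since a set of more than $2s$ variables makes more than $s$ errors. The two problems in (7) differ only by a factor $(1+c)/(1-c)$ in the sample size. The theorem therefore gives the optimal number of errors to first order in $n$, and shows that not knowing the dependence costs nothing at this order.

As an example, suppose that all covariates have the same spectral density and that all non-zero coefficients have the same modulus. Then $r_B=|B|\varphi/s$. The information brought by one of several independent inputs increases when others are revealed, so $k\mapsto I(k\varphi/s)$ is concave. Theorem 2.1 then gives an all-or-nothing transition at
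$$n^\star=\frac{s\log(p/s)}{H(Y_0\mid Y_{<0})-H(Y_0\mid Y_{<0},\eta)}.$$

The next result describes what each iteration achieves.

**Theorem 2.2.** *Assume (A1)–(A4) and fix $c\in(0,1)$. Define $T_0=S$ and*
$$T_{k+1}=\Big\{j\in T_k:\ n\beta_j^2\int f_j\,J_{r_{T_k}+c}<2(1+c)\Lambda\Big\}.$$
*Then $|\hat A_K\setminus S|=o_P(s)$. For each fixed $k$, the set $\hat A_k$ contains all but $o_P(s)$ of the variables in $S\setminus T_k$.*

When the sample is large compared with $s\Lambda$, two iterations are nearly optimal.

**Corollary 2.3.** *Assume (A1)–(A4) and fix $c\in(0,1)$.*

*(i) There is $\alpha$, depending only on $c$, $\mathcal F$ and the law of $(\eta,Y)$, with the following property. If $n\ge\alpha s\Lambda$, then $\hat A_2$ contains all but $o_P(s)$ of the variables such that*
$$n\beta_j^2\,\min\Big(\int f_jJ_0,\ \frac1c\Big)\ge2(1+c)\Lambda .$$

*(ii) Every $j\in S$ with $n\beta_j^2\int f_jJ_0<2(1-c)\Lambda$ belongs to $B_-$.*

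Thus, under (A5), when $\int J_0<\infty$ and $n/(s\Lambda)$ is large, the detection level of covariate $j$ is
$$\beta_j^2\approx\frac{2\log(p/s)}{n\int f_jJ_0}.$$

The proofs rest on the following four propositions, in which (A1)–(A4) are assumed. Let $\mathcal R$ be the set of functions $r\le\varphi$ that are nonnegative multiples of an element of the closed convex hull of $\mathcal F$. It is compact for the uniform norm and contains every $r_T$.

**Proposition 2.4.** *The function $\mathcal H(r)$ is nondecreasing in $r$, and $J_r$ is nonincreasing in $r$. For continuous even $r>0$ and $g\ge0$,*
$$\mathcal H(r+g)-\mathcal H(r)\le\frac12\int gJ_r.\tag{8}$$
*Moreover, $\rho(\epsilon):=\sup_{r\in\mathcal R}[\mathcal H(r+\epsilon)-\mathcal H(r)]\to0$ as $\epsilon\downarrow0$.*

**Proposition 2.5.** *With probability tending to one, the following holds for every chain with $A_0\subset S$. If $F=A_K\setminus S$ has at least $\delta n/L$ elements, then*
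$$\sum_{k=1}^K\ \sum_{j\in F\cap(A_k\setminus A_{k-1})}Q_j(A_{k-1})<\lambda|F|.$$

**Proposition 2.6.** *Let $\mathcal A=\{A:|A\setminus S|\le\delta n/L\}$ and $\epsilon>0$. With probability tending to one, for all $A\in\mathcal A$ and $M\subset S\setminus A$,*
$$\sum_{j\in M}Q_j(A)\ge n\int r_M\,J_{r_{S\setminus A}+\epsilon}-\epsilon n .$$

**Proposition 2.7.** *Let $S_0=\{j\in S:\beta_j^2>s^{-1/2}\}$ and $\epsilon>0$. With probability tending to one, for all $T\subset A\subset S$,*
$$G(A,T)\ge2n\big[I(r_{S\setminus A}+r_{T\setminus S_0})-I(r_{S\setminus A})\big]-\epsilon n .$$

## 3. Application to GLARMA models

In model (1)–(2), let $D_{t,u}=\partial W_t/\partial\eta_u$, the counts being held fixed. Thus $D_{t,u}=0$ for $t<u$, $D_{u,u}=1$, and
$$D_{t,u}=-\sum_{j=1}^q\gamma_j(1+E_{t-j})D_{t-j,u},\qquad t>u .$$

**Theorem 3.1.** *Fix $q<\infty$, $\beta_0\in\mathbb R$ and $\gamma\in\mathbb R^q$. Assume (A1), and assume that $\varphi\ne0$ does not depend on $n$.*

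*(i) Model (1)–(2) has a unique stationary solution. It satisfies (A2), and it satisfies (A3) with $h(y)=\mathbf 1\{y>0\}$.*

*(ii) If $\sum_{k\ge0}\mathbb E[\mu_0D_{0,-k}^2]<\infty$, then*
$$J_0(\omega)=\mathbb E\Big[\mu_0\Big|\sum_{k\ge0}D_{0,-k}\,e^{\mathrm ik\omega}\Big|^2\Big].$$
*The series is finite if $q=1$, $\gamma_1\le0$ and $27|\gamma_1|\exp(|\gamma_1|+\beta_0+\|\varphi\|_\infty/4-3)<1$.*

*(iii) If $\gamma_j>0$ for some $j$, then $\int J_0=\infty$.*

By (i), the results of Section 2 apply to every stationary GLARMA model (1)–(2) of finite order.

In case (ii) with $q=1$ and $\gamma_1<0$, the Fourier coefficients of $J_0$ are nonnegative, and the one at lag one is positive. A positively autocorrelated AR(1) covariate then has a strictly lower detection level than a white noise of the same variance.

In case (iii), Corollary 2.3 shows that coefficients equal to any fixed positive multiple of $\sqrt{\log(p/s)/n}$ are found in polynomial time, once $n/(s\Lambda)$ is large enough. The proof shows that rare but very large counts are enough to cause this.

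## 4. Proofs

The letter $C$ denotes constants that do not depend on $n$. By (A4),
$$s\to\infty,\qquad L\sim\Lambda,\qquad s\asymp n/L,\qquad\delta\to0.$$
The elements of $\mathcal F$ are uniformly bounded above and away from zero. Hence $\sum_j\beta_j^2\le C$, $|S_0|=o(s)$, and $\max r\le C\min r$ for $r\in\mathcal R$.

For $f\in\mathcal F$ and $r\in\mathcal R$, the functions $r$, $r/\varphi$ and $f/\varphi$ are analytic and uniformly bounded in a fixed strip. Their Fourier coefficients therefore decay geometrically, uniformly in $f$ and $r$. So, for some $\theta<1$, the process $\bar\eta_t=C\sum_k\theta^{|k|}|\eta_{t-k}|$ satisfies, for $f\in\mathcal F$ and $r,r'\in\mathcal R$,

$$|((f/\varphi)*\eta)_t|\le\bar\eta_t,\qquad \big|(((r-r')/\varphi)*\eta)_t\big|\le\|r-r'\|_\infty^{1/2}\,\bar\eta_t.\tag{9}$$

By ergodicity, $\sum_{t\le n}\bar\eta_t^2\le Cn$ with probability tending to one. We use Gaussian concentration, the Hanson–Wright inequality and the net bound for operator norms in their usual forms [1, 16].

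### 4.1. Proof of Proposition 2.4

Let $U$ be any process jointly stationary with $Y$. The chain rule gives
$$H(Y_{1:n}\mid U_{1:n})\le nH(Y_0\mid Y_{-m:-1},U_{-m:m})+2mH(Y_0).$$
Letting $m\to\infty$ and using martingale convergence, we obtain

$$nH(Y_0\mid Y_{<0},U)\le H(Y_{1:n}\mid U)\le H(Y_{1:n}\mid U_{1:n})\le nH(Y_0\mid Y_{<0},U)+o(n).\tag{10}$$

*Monotonicity.* Suppose that $r+g\le\varphi$. Write $\eta=z'+\zeta+\xi$, with independent terms of spectral densities $\varphi-r-g$, $g$ and $r$, and put $z=z'+\zeta$. Given $z$, the pair $(z',\zeta)$ is independent of $(\xi,Y)$. Hence $\mathcal H(r)\le\mathcal H(r+g)$.

If $r>0$, the Gaussian process $r^{-1}*\xi-(r+g)^{-1}*(\zeta+\xi)$ is uncorrelated with $(z',\zeta+\xi)$. It is therefore independent of $(z',Y)$, so that
$$\sigma^{r+g}=\mathbb E[r^{-1}*\xi\mid z',Y]=\mathbb E[\sigma^r\mid z',Y].$$
Since $\sigma^{r+g}$ is orthogonal at all lags to $\sigma^r-\sigma^{r+g}$, we get $J_{r+g}\le J_r$.

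*Inequality (8).* By truncation at $\varphi$, we may assume that $r+g\le\varphi$. Write $\zeta=\sqrt g*w$ with $w$ a white noise, and let $\pi_y=\mathbb P(Y_{1:n}=y\mid z',w_{1:n})$.

Changing $w_t$ has the same effect on $\eta$ as a shift of $\xi$. This shift lies in the Cameron–Martin space of $\xi$, because $\int g/r<\infty$. Hence $\pi_y$ is smooth in $w_{1:n}$, and
$$\partial_{w_t}\log\pi_y=\mathbb E\big[((\sqrt g/r)*\xi)_t\mid z',w_{1:n},Y_{1:n}=y\big].$$
Evaluated at $y=Y_{1:n}$, this is a conditional expectation of $(\sqrt g*\sigma^r)_t$. Its second moment is thus at most $\int gJ_r$.

The Gaussian logarithmic Sobolev inequality [7] states that
$$\mathbb E[\pi\log\pi]-\mathbb E\pi\log\mathbb E\pi\le\tfrac12\mathbb E\big[\|\nabla\pi\|^2/\pi\big]$$
for a smooth positive function $\pi$ of a standard Gaussian vector. Apply it to each non-zero $\pi_y$, conditionally on $z'$, and sum over $y$. This gives
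$$H(Y_{1:n}\mid z')-H(Y_{1:n}\mid z',w_{1:n})\le\frac n2\int gJ_r .$$
By (10), the left-hand side is at least $n[\mathcal H(r+g)-\mathcal H(r)]-o(n)$, which proves (8).

*Continuity.* Embed $\eta$ as the endpoint $z^{(1)}$ of a process $(z^{(u)})_{0\le u\le1}$ with independent increments in $u$, where $z^{(u)}$ has spectral density $u\varphi$. Take this process independent of $Y$ given $\eta$. Then
$$\mathcal H((1-u)\varphi)=H\big(Y_0\mid Y_{<0},(z^{(v)})_{v\le u}\big),$$
which tends to $\mathcal H(0)$ as $u\uparrow1$, by martingale convergence.

Now let $r\in\mathcal R$. If $\min r\ge\sqrt\epsilon$, then (8) gives $\mathcal H(r+\epsilon)-\mathcal H(r)\le\sqrt\epsilon/2$. Otherwise $r+\epsilon\le C\sqrt\epsilon\,\varphi$, and the difference is at most $\mathcal H(C\sqrt\epsilon\,\varphi)-\mathcal H(0)$. Both bounds tend to zero. ∎

### 4.2. The initialization

**Lemma 4.1.** *We have $\max_{j\le p}\|\hat f_j/f_j-1\|_\infty=o_P(\delta)$ and*
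$$\max_{A\in\mathcal A}\Big\|\sum_{j\in A}(\hat\beta_j-\kappa\beta_j)\,x_j\Big\|=o_P(\sqrt n),$$
*where the norm is the Euclidean norm over $1\le t\le n$.*

*Proof.* By the Hanson–Wright inequality and a union bound, the empirical autocovariances at lags at most $d$ have errors $O_P(\sqrt{\log p/n})$, uniformly in $j$. The Yule–Walker map is smooth near the compact parameter set. The same bound therefore holds for $\hat f_j$, and for the $\hat a_{j,k}$ as estimators of the Fourier coefficients $a_{j,k}$ of $1/f_j$.

Next, write $x_j=\beta_j(f_j/\varphi)*\eta+\tilde x_j$. The family $(\tilde x_j)_j$ is Gaussian, independent of $(\eta,Y)$, and its covariance operator is bounded by $C$.

By (9), the first term contributes to $\hat\beta_j$ the amount
$$\beta_j\Big(\frac1n\sum_{t\in\mathcal I}h(Y_t)(\varphi^{-1}*\eta)_t+o_P(1)\Big)=\beta_j(\kappa+o_P(1)),$$
uniformly in $j$. Indeed, replacing $\hat a_{j,k}$ by $a_{j,k}$ cancels the factor $f_j$.

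For each lag $k$, the vector $\big(n^{-1}\sum_th(Y_t)\tilde x_{t+k,j}\big)_j$ is conditionally centered Gaussian, with covariance at most $C/n$ times the identity. We have $|A|=o(n)$ on $\mathcal A$, and $\log|\mathcal A|\le s+2\delta n=o(n)$. So the restrictions of this vector to the sets $A\in\mathcal A$ have norm $o_P(1)$, uniformly. This proves that $\max_A\sum_{j\in A}(\hat\beta_j-\kappa\beta_j)^2=o_P(1)$.

Finally, for each $A\in\mathcal A$, the matrix with columns $(x_j)_{j\in A}$ has operator norm at most $C\sqrt n$, except with probability $e^{-n}$. A union bound over $\mathcal A$ concludes the proof. ∎

### 4.3. Proof of Proposition 2.5

Define $Q_j^\circ(A)$ by (6), with $\Gamma(f_j)$ in place of $\Gamma(\hat f_j)$. By Lemma 4.1, with probability tending to one,

$$Q_j(A)\le(1+\delta/2)\,Q^\circ_j(A)\quad\text{for all }j\text{ and }A.\tag{11}$$

Fix a chain with $A_0\subset S$. Let $\Sigma$ be the sum in the proposition, with $Q^\circ$ in place of $Q$.

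The space $V(A_{k-1})$ depends only on $Y$ and on the covariates in $A_{k-1}$. Condition on $Y$ and on the covariates in $S\cup A_{k-1}$. The terms of $\Sigma$ at step $k$ are then independent chi-square variables with at most $K$ degrees of freedom. Successive conditioning and the Chernoff bound with parameter $(1-1/L)/2$ give, for every real $y$,

$$\mathbb P(\Sigma\ge2y)\le L^{K|F|/2}\,e^{-(1-1/L)y}.\tag{12}$$

There are at most $\binom p\ell(K+2)^{s+\ell}$ chains with $|F|=\ell$. If $\ell\ge\delta n/L$, then $s\le C\ell\log L$, and
$$\log\binom p\ell+(s+\ell)\log(K+2)+\frac{K\ell}2\log L\le\ell L+o(\delta\ell L),$$
uniformly in $\ell$.

Under (11), a violation of the proposition forces $\Sigma\ge2(1+\delta)\ell L$. By (12), the total probability of this is at most $\sum_{\ell\ge1}e^{-\delta\ell L/2}$ for large $n$, which tends to zero. ∎

### 4.4. Proof of Proposition 2.6

Put $r=r_{S\setminus A}$, $g=r_M$ and
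$$z=\sum_{j\in A}\beta_jx_j,\qquad\xi=\eta-z,\qquad\zeta=\sum_{j\in M}\beta_jx_j .$$
The triple $(z,\xi,Y)$ has the law defined by (3).

The spectrum $J_{r+\epsilon}$ is bounded by a constant depending on $\epsilon$, and $g\le r$. So the claim is trivial when $\|r\|_\infty$ is smaller than some $\epsilon'>0$. We may therefore assume that $r$ lies in the compact set $\mathcal R'=\{r\in\mathcal R:\|r\|_\infty\ge\epsilon'\}$, whose elements are uniformly positive.

*Step 1: finitely many test functions suffice.* Let $\psi$ be a finite linear combination of the $\phi_k$, and let $\psi_t=\psi((\kappa z_{t+i},Y_{t+i})_i)$. For $r\in\mathcal R'$ and $g\in\mathcal R$, define
$$\Phi_\psi(r,g)=2\,\mathbb E\big[((g/r)*\xi)_0\,\psi_0\big]-\mathbb E\big[(g*\psi)_0\,\psi_0\big].$$
By (5), the first expectation equals $\mathbb E[(g*\sigma^r)_0\psi_0]$. Completing the square gives

$$\Phi_\psi(r,g)\ge\int gJ_r-\|\varphi\|_\infty\,\mathbb E(\sigma_0^r-\psi_0)^2.\tag{13}$$

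The span of the $\phi_k$ is dense in $L^2$ of any probability measure, by uniqueness of Fourier transforms. Also $\kappa\ne0$. So for each $r^0\in\mathcal R'$ we can choose $\psi$ such that the last term of (13) is at most $\epsilon/4$ at $r=r^0$.

The representation (3) shows that $\Phi_\psi(r,g)$ is continuous in $r$, uniformly in $g$. Hence, for $r$ in a neighborhood of $r^0$ of radius at most $\epsilon$, and for all $g$,
$$\Phi_\psi(r,g)\ge\int gJ_{r^0}-\frac\epsilon2\ge\int gJ_{r+\epsilon}-\frac\epsilon2 .$$
Finitely many such neighborhoods cover $\mathcal R'$. It is thus enough to prove that, for each fixed $\psi$,

$$\frac1n\sum_{j\in M}Q_j(A)\ge\Phi_\psi(r,g)-o_P(1),\quad\text{uniformly in }(A,M).\tag{14}$$

*Step 2: removing the estimation errors.* Let $\hat\psi$ be the vector obtained from $(\psi_t)_{t\in\mathcal I}$ by replacing $\kappa z$ with $\hat z$. For large $n$, it belongs to $V(A)$. Taking $v=\beta_j\hat\psi$ in (6) and summing over $j$ gives
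$$\sum_{j\in M}Q_j(A)\ge2\langle\zeta,\hat\psi\rangle-\hat\psi'\,\Gamma\Big(\sum_{j\in M}\beta_j^2\hat f_j\Big)\hat\psi .$$
The function $\psi$ is bounded, Lipschitz, and depends on finitely many coordinates. So Lemma 4.1 gives $\|\hat\psi-\psi\|=o_P(\sqrt n)$ uniformly. Moreover, $\max_M\|\zeta\|=O_P(\sqrt n)$. The right-hand side is therefore $\Psi+o_P(n)$ uniformly, where
$$\Psi=2\langle\zeta,\psi\rangle-\psi'\Gamma(g)\psi .$$

*Step 3: concentration.* Condition on $(\eta,Y)$, on the event $\sum_{t\le n}\bar\eta_t^2\le Cn$. The pair $(z,\zeta)$ is then Gaussian, with mean
$$\big((1-r/\varphi)*\eta,\ (g/\varphi)*\eta\big).$$
Its centered part has the bounded spectral density matrix $\operatorname{diag}(b)-bb'/\varphi$, where $b=(\varphi-r,g)'$.

The gradient of $\Psi$ in $(z,\zeta)$ has norm at most $C(\sqrt n+\|\zeta\|)$. Replace $\zeta$ by its projection on a ball of radius $C\sqrt n$, with $C$ large. By (9), this changes $\Psi$ with conditional probability at most $e^{-n}$, and changes its conditional mean by $o(1)$. Gaussian concentration now gives, for $u\in(0,1)$ and large $n$,
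$$\mathbb P\big(|\Psi-\mathbb E[\Psi\mid\eta,Y]|>un\ \big|\ \eta,Y\big)\le Ce^{-u^2n/C}.$$
The variable $\Psi$ depends only on $(A\cap S,M)$, and there are at most $3^s=e^{o(n)}$ such pairs. So $\Psi=\mathbb E[\Psi\mid\eta,Y]+o_P(n)$ uniformly.

*Step 4: the conditional mean.* The quantity $m_n(r,g)=\mathbb E[\Psi\mid\eta,Y]/n$ depends on $(A,M)$ only through $(r,g)$. It is defined on the compact set $\{(r,g)\in\mathcal R'\times\mathcal R:g\le r\}$. To compute it, realize the centered part of $(z,\zeta)$ by filtering one independent bivariate white noise with the square root of the matrix in Step 3.

For fixed $(r,g)$, the process formed by $(\eta,Y)$ and this noise is ergodic, and the Fourier coefficients of $g$ are summable. Hence $\Psi/n$ converges in $L^1$ to
$$2\mathbb E[\zeta_0\psi_0]-\mathbb E[(g*\psi)_0\psi_0].$$
This limit equals $\Phi_\psi(r,g)$, because $\zeta-(g/r)*\xi$ is independent of $(z,\xi,Y)$. So $m_n(r,g)\to\Phi_\psi(r,g)$ in probability.

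By (9) and the uniform continuity of the matrix square root, the functions $m_n$ are equicontinuous on the event $\sum_{t\le n}\bar\eta_t^2\le Cn$. The convergence is therefore uniform in $(r,g)$, and (14) follows. ∎

### 4.5. Proof of Proposition 2.7

Put $r=r_{S\setminus A}$ and $g=r_{T\setminus S_0}$, and fix an integer $m$. We can partition $T\setminus S_0$ into groups $M_1,\dots,M_m$ such that
$$\|r_{M_k}-g/m\|_\infty=o(1),$$
uniformly in $T$. To see this, cover $\mathcal F$ by finitely many cells of small diameter. Within each cell, distribute the variables greedily, so that the $m$ sums of $\beta_j^2$ differ by at most $s^{-1/2}$.

Consider the chain that starts from $A\setminus T$, adds $T\cap S_0$, and then adds $M_m,\dots,M_1$ in turn. It is admissible once $K>m$. Just before $M_k$ is added, the missing part of $\eta$ has spectral density $r+kg/m+o(1)$.

Discard the nonnegative terms of the first step, and apply Proposition 2.6 with a parameter $\epsilon'$ to the other steps. Since $J$ is nonincreasing,
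$$G(A,T)\ge n\sum_{k=1}^m\int\frac gm\,J_{r+kg/m+2\epsilon'}-m\epsilon'n-o(n).$$
By (8), the $k$th integral is at least
$$2\big[\mathcal H(r+(k+1)g/m+2\epsilon')-\mathcal H(r+kg/m+2\epsilon')\big].$$
These terms telescope. Their sum is at least
$$2\big[\mathcal H(r+g)-\mathcal H(r)-\rho(\|\varphi\|_\infty/m+2\epsilon')\big].$$
It remains to choose $m$ large, and then $\epsilon'$ small. ∎

### 4.6. Proof of Theorem 2.1

*Part (i).* Apply Proposition 2.5 to the chains from $A\cap S$ to $A$. With probability tending to one, every set $A$ satisfies $|A\setminus S|\le\nu(A)+\delta n/L$. Consequently,

$$s-|A\,\triangle\,S|=|A|-2|A\setminus S|\ge|A|-2\nu(A)-2\delta n/L.\tag{15}$$

Let $B=B_+\setminus S_0$ and $A^\star=S\setminus B$. Since $I$ is nondecreasing and $|S_0|\Lambda=o(n)$, the set $B$ maximizes $\Delta_+$ up to $o(n)$. For $T\subset A^\star$, comparing $B$ with $B\cup(T\setminus S_0)$ gives
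$$n\big[I(r_B+r_{T\setminus S_0})-I(r_B)\big]\ge(1+c)|T|\Lambda-o(n).$$
By Proposition 2.7,
$$G(A^\star,T)\ge2(1+c)|T|\Lambda-o_P(n),$$
uniformly in $T$. As $\lambda\sim2\Lambda$, the inequality $G(A^\star,T)<\lambda|T|$ forces $|T|=o_P(s)$. So $\nu(A^\star)=o_P(s)$, and
$$|\hat S|-2\nu(\hat S)\ge|A^\star|-2\nu(A^\star)\ge s-|B_+|-o_P(s).$$
Together with (15), this proves (i).

*Part (ii).* Let $B=B_-\setminus S_0$ and $\Delta(T)=|T|\Lambda-nI(r_T)$. As above, $B$ maximizes $\Delta_-$ up to $o(n)$. Hence

$$\Delta(T)\le\Delta(B)-c\,(|B|-|T|)\Lambda+o(n)\quad\text{for all }T\subset B.\tag{16}$$

Let $\tau=(\tau(j))_{j\in B}$ be the random positions of the coefficients indexed by $B$. Let $\mathcal D$ consist of $Y_{1:n}$, the covariates at all times $t\in\mathbb Z$, the positions of the other coefficients, and any independent randomization used by the procedure. We bound $H(\tau\mid\mathcal D)$ from both sides.

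*Lower bound.* The revealed positions determine the part $z$ of $\eta$ that comes from $S\setminus B$. For every value of $\tau$, the pair $(z,Y)$ has the law defined by (3) with $r=r_B$. The mutual information between $\tau$ and $\mathcal D$ is therefore at most
$$H(Y_{1:n}\mid z)-H(Y_{1:n}\mid\eta).$$

The second entropy is at least $n\mathcal H(0)$, by (10). For the first, choose $r^0$ within $\epsilon$ of $r_B$ in a fixed finite net of $\mathcal R$. The entropy $H(Y_{1:n}\mid z)$ is nondecreasing in $r$, by the argument of Section 4.1. So (10) bounds it by
$$n\mathcal H(r^0+\epsilon)+o(n)\le n\mathcal H(r_B)+n\rho(2\epsilon)+o(n).$$
Since $H(\tau)=|B|\log N$ and $\epsilon$ is arbitrary,

$$H(\tau\mid\mathcal D)\ge\Delta(B)-o(n).\tag{17}$$

*Upper bound.* Fix $\epsilon>0$. For a candidate $\tau'$, let $S(\tau')$ be the corresponding support. Let $\mathcal L$ be the list of all $\tau'$ such that
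$$G(S(\tau'),\tau'(T))\ge2nI(r_T)-\epsilon n\quad\text{for all }T\subset B.$$
This list is determined by $\mathcal D$. By Proposition 2.7 with $A=S(\tau)$, it contains $\tau$ with probability tending to one.

Suppose that $\tau'$ differs from $\tau$ exactly on $T$. Then $\tau'(T)$ consists of irrelevant variables, and the rest of $S(\tau')$ consists of relevant ones. There are at most $K^s$ chains in the definition of $G(S(\tau'),\tau'(T))$, and $Ks\log L=o(n)$. By (12), the probability that (11) holds and that $\tau'\in\mathcal L$ is at most
$$\exp\big(-nI(r_T)+\epsilon n/2+o(n)\big).$$
There are at most $N^{|T|}$ such $\tau'$. We apply Markov's inequality and a union bound over the $2^{|B|}$ sets $T$. This yields an event $\mathcal G$, of probability tending to one, on which $\tau\in\mathcal L$ and, for each $T$, at most $e^{\Delta(T)+\epsilon n}$ members of $\mathcal L$ differ from $\tau$ exactly on $T$.

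Now let $\tilde S$ be the output of the procedure, with $|\tilde S|\le Cs$, and put $\ell=|\tilde S\cap\tau(B)|$. Given $\mathcal D$, the set $\tilde S\cap\tau(B)$ takes at most $2^{Cs}$ values, and it determines $\ell$ coordinates of $\tau$. On $\mathcal G$, by (16), the number of members of $\mathcal L$ that agree with these coordinates is at most
$$2^s\exp\big(\Delta(B)-c\ell\Lambda+\epsilon n+o(n)\big).$$
Off $\mathcal G$, we use that $\tau$ takes $e^{O(n)}$ values. Conditioning on $\tilde S\cap\tau(B)$ and on the indicator of $\mathcal G$, we obtain
$$H(\tau\mid\mathcal D)\le\Delta(B)-c\Lambda\,\mathbb E\ell+\epsilon n+o(n).$$

Comparison with (17) gives $c\Lambda\,\mathbb E\ell\le\epsilon n+o(n)$ for every $\epsilon>0$. Hence $\mathbb E\ell=o(s)$. Since $|B_-\setminus B|=o(s)$, this proves (ii). ∎

### 4.7. Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* The sets $\hat A_k$ form a chain in which every added variable has $Q_j>\lambda$. By Proposition 2.5, $|\hat A_K\setminus S|<\delta n/L$ with probability tending to one. In particular, all the $\hat A_k$ then belong to $\mathcal A$.

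By (A3), $\kappa=\mathbb E[\sigma_0^\varphi h(Y_0)]\neq0$, so $\int J_\varphi>0$. Hence

$$\int fJ_r\ge1/C\quad\text{for all }f\in\mathcal F\text{ and }r>0.\tag{18}$$

Let $R_k=(S\setminus T_k)\setminus\hat A_k$. We show by induction that $|R_k|=o_P(s)$ and $\sum_{j\in R_k}\beta_j^2=o_P(1)$. This is clear for $k=0$.

If it holds for $k$, then $r_{S\setminus\hat A_k}\le r_{T_k}+c/2$ with probability tending to one. Put
$$M=(T_k\setminus T_{k+1})\setminus\hat A_{k+1},\qquad a=\int r_MJ_{r_{T_k}+c}.$$
Each $j\in M$ has $Q_j(\hat A_k)\le\lambda$. So Proposition 2.6 and the monotonicity of $J$ give
$$\lambda|M|\ge na-o_P(n).$$
On the other hand, the definition of $T_{k+1}$ gives $na\ge2(1+c)\Lambda|M|$.

Since $\lambda\sim2\Lambda$, these two inequalities imply $a=o_P(1)$. Hence $|M|=o_P(s)$ and, by (18), $\sum_{j\in M}\beta_j^2=o_P(1)$. As $R_{k+1}\subset R_k\cup M$, the induction is complete. ∎

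*Proof of Corollary 2.3.* (i) By monotone convergence and (18), there is $c'\in(0,c/2)$ such that, for all $f\in\mathcal F$,
$$(1+c)\int fJ_{2c'}\ge(1+c')\min\Big(\int fJ_0,\ \frac1c\Big).$$
Apply Theorem 2.2 with $c'$. By (18), every $j\in T_1$ has $\beta_j^2\le C\Lambda/n$. So $\|r_{T_1}\|_\infty\le C/\alpha\le c'$ if $\alpha$ is large. Then $J_{r_{T_1}+c'}\ge J_{2c'}$, and none of the variables in the statement belongs to $T_2$.

(ii) Apply (8) at $r_B+\epsilon$ and let $\epsilon\downarrow0$. For $j\notin B$, this gives
$$I(r_{B\cup\{j\}})-I(r_B)\le\frac12\beta_j^2\int f_jJ_0 .$$
Adding a variable as in the statement therefore strictly increases $\Delta_-$. ∎

### 4.8. Proof of Theorem 3.1

*Part (i).* We use regeneration at zero counts, as in [4]. Given the covariates, $(E_t,\dots,E_{t-q+1})$ is an inhomogeneous Markov chain whose transitions depend only on $\eta$.

The conditional expectation of $|E_t|$ given the past is at most 2. So, from any initial state, the state has $\ell_1$ norm at most $4q$ after $q$ steps, with probability at least $1/2$. From there, the next $q$ counts all vanish with probability at least
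$$\exp\big(-q\exp(\beta_0+\max\eta_t+5q\max_j|\gamma_j|)\big),$$
where $\max\eta_t$ is taken over these $q$ times. The state is then $(-1,\dots,-1)$.

Along successive blocks of length $2q$, these lower bounds form a positive stationary sequence, whose sum diverges almost surely. The chain therefore forgets its initial state in total variation, for almost every $\eta$. Starting it at times tending to $-\infty$ gives existence and uniqueness of the stationary solution. It also shows that $Y$ depends on the covariates only through $\eta$.

By the same forgetting property, time averages of a bounded local function have conditional variance tending to zero given $\eta$. Their conditional means converge to a constant, since $\eta$ is ergodic. Hence $(\eta,Y)$ is ergodic. Moreover,
$$\mathbb E\log(1+Y_0)\le\log2+\mathbb E|W_0|<\infty.$$
Runs of $q$ zeros occur in the past almost surely, so $\mu_t$ is a function of $(\eta_u)_{u\le t}$ and $(Y_u)_{u<t}$.

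The variable $(\varphi^{-1}*\eta)_0$ is the error in interpolating $\eta_0$ from the other $\eta_t$, divided by its variance. Gaussian integration by parts in $\eta_0$ gives $\kappa=\mathbb E[\mu_0e^{-\mu_0}]>0$.

*Part (ii).* Let $\psi$ be a bounded function of $z$ and $(Y_t)_{t\le m}$, vanishing outside a finite set of values of $(Y_0,\dots,Y_m)$. Condition on $z$, $(\xi_t)_{t\ne0}$ and $Y_{<0}$, and integrate by parts in $\xi_0$. This gives

$$\mathbb E[\sigma_0^r\psi]=\mathbb E\Big[\psi\sum_{t=0}^m(Y_t-\mu_t)D_{t,0}\Big],\tag{19}$$

whenever the right-hand side is absolutely integrable.

Under the hypothesis of (ii), the martingale series $U_u=\sum_{t\ge u}(Y_t-\mu_t)D_{t,u}$ converges in $L^2$. Then (19) shows that $\sigma^r=\mathbb E[U\mid z,Y]$. Take $r=\epsilon\varphi$ and use the embedding of Section 4.1. Martingale convergence gives $\sigma_0^r\to U_0$ in $L^2$ as $\epsilon\downarrow0$. So $J_0$ is the spectral density of $U$. The formula follows from
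$$\mathbb E[U_0U_u]=\sum_t\mathbb E[\mu_tD_{t,0}D_{t,u}]$$
and stationarity.

Now let $q=1$ and $a=-\gamma_1\ge0$. Put $P_t=Y_t/\mu_t$ and $Z_t=a(1-P_{t-1})\le a$. Then
$$\mu_t=e^{\beta_0+\eta_t+Z_t},\qquad D_{k+1,0}=aP_kD_{k,0}.$$
We use two elementary facts. First, $x^2e^{-x/2}\le(3/e)^{3/2}\sqrt x$ for $x\ge0$. Second, the conditional expectation of $\sqrt{P_k}$ is at most $\sqrt{\mu_k}$, since $\sqrt{Y_k}\le Y_k$.

With $b_k=\mathbb E[e^{Z_k/2}D_{k,0}^2\mid\eta]$, these give
$$b_{k+1}\le(3/e)^{3/2}\sqrt a\;e^{(a+\beta_0+\eta_k)/2}\,b_k .$$
Moreover, $\mu_k\le Ce^{\eta_k+Z_k/2}$, and $\eta_k+\frac12\sum_{0\le i<k}\eta_i$ has variance at most $\|\varphi\|_\infty(1+k/4)$. Hence
$$\mathbb E[\mu_kD_{k,0}^2]\le C\big(27a\,e^{a+\beta_0+\|\varphi\|_\infty/4-3}\big)^{k/2},$$
which is summable under the stated condition.

*Part (iii).* For each integer $y$, the variable $(Y_0-\mu_0)\mathbf 1\{Y_0\le y\}$ is square integrable. By (19) with $m=0$,
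$$\|\sigma^r_0\|_2\ge\big\|\mathbb E[(Y_0-\mu_0)\mathbf 1\{Y_0\le y\}\mid z,(Y_t)_{t\le0}]\big\|_2 .$$
Take $r=\epsilon\varphi$, let $\epsilon\downarrow0$, and then let $y\to\infty$. We obtain
$$\int J_0\ge\mathbb E(Y_0-\mu_0)^2=\mathbb E\mu_0 .$$

Let $j$ be the smallest lag with $\gamma_j>0$. For large $u$, consider the event on which:

- $\eta_{-j}\in[-u-1,-u]$ and $Y_{-j}=1$;
- $|\eta_t|\le1$ for all other $t\in[-j-q,0]$;
- $Y_t=0$ for all other $t\in[-j-q,-1]$.

The conditions on $\eta$ have probability at least $e^{-Cu^2}$. Given $\eta$, the first $q$ zeros have probability at least $1/C$, by the proof of (i). The count 1 then has probability at least $e^{-u}/C$. The remaining zeros have probability at least $1/C$, because $\gamma_i\le0$ for $i<j$ keeps their means bounded above.

On this event $E_{-j}\ge e^u/C-1$, and the other residuals entering $W_0$ equal $-1$. Therefore
$$\mathbb E\mu_0\ge\exp(e^u/C-Cu^2)$$
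for all large $u$, so $\mathbb E\mu_0=\infty$. ∎

## 5. Conclusion

For stationary ergodic counts with independent Gaussian autoregressive covariates, under (A1)–(A5), formula (7) gives the optimal number of selection errors to first order in the sample size. This optimum can be reached without a model of the serial dependence. A polynomial-time two-stage procedure approaches it in two iterations when $n/(s\log(p/s))$ is large. The detection level of a covariate then depends on how its spectrum overlaps the Fisher information spectrum of the counts.

The results have three limitations. They allow $o(s)$ errors and come with no rate of convergence, since only ergodicity is assumed. They do not cover mutually correlated covariates, or deterministic ones such as the Fourier design of [6]. Finally, the procedure of Theorem 2.1 is exhaustive, and we do not know whether its performance can be matched in polynomial time when $n/(s\log(p/s))$ is small.
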